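\documentclass{article}

\usepackage[T1]{fontenc}
\usepackage{amsthm,amsmath,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}

\newcommand{\Ag}{\mathcal{A}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}

\title{Hyperfiniteness and Blind Seeding\\ in Undirected Threshold Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
The article asks when the undirected graph of a social network is enough to decide who should get free samples of a product. It shows that, on a class of graphs, a randomized non-adaptive choice of a small fraction of the agents can nearly match every sufficiently smaller targeted set, for all weights and thresholds, if and only if the class is hyperfinite. Thus randomization succeeds only where a fixed separator already does. The answer changes if all weights are equal. In that case uniformly random seeding succeeds, for arbitrary thresholds, on Erd\H{o}s--R\'enyi graphs of every density.
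\end{abstract}

\section{Introduction}

A company that launches a product gives free samples to some agents of a social network, called {\em seeds}, and relies on peer pressure to do the rest. In the threshold model~\cite{g78,kkt03}, an agent adopts the product once the total influence of her adopting neighbours reaches her threshold. The company often knows who is connected to whom. It rarely knows how strong the connections are, and the thresholds change from one product to the next.

Azimipour and Naumov~\cite{an16} studied what can be said about diffusion without knowing the thresholds. They write $A\rhd B$ if seeding the set $A$ eventually makes all of $B$ adopt, and they axiomatize the properties of this relation that hold on a given weighted graph, or {\em sociogram}, under all thresholds. Their first example is a sociogram on which $p\rhd r\to q\rhd r$ always holds. This formula is marketing advice: to reach $r$, seed $q$ rather than $p$, whatever the product. In this article we ask how far such advice can go. Is there one way to seed that is nearly as good as {\em every} small set of seeds, for {\em every} product?

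Consider, for example, $n$ agents standing in a line, and seed every hundredth of them. A competitor who knows all weights and thresholds picks a set $A$. Her influence can leave a gap between two of our seeds only through an agent whom we have seeded anyway. So she wins at most $99|A|$ agents that we do not win. The same argument works whenever the graph falls into pieces of bounded size after an arbitrarily small fraction of its vertices is removed. Classes of graphs with this property are called {\em hyperfinite}~\cite{e07}. Planar graphs are an example~\cite{lt80}.

On other graphs no fixed set of seeds will do, since its members may be exactly the agents who would have adopted without samples. This objection does not apply to seeds chosen at random. One might therefore expect that seeding a random percent of the agents, with a well-designed distribution, matches any competitor who seeds a vanishing fraction of them.

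The main result of this article is that, for unknown weights, this expectation fails on {\em every} class of undirected graphs that is not hyperfinite (Theorem~\ref{main theorem}). No bound on the degrees is assumed. The seeds are chosen all at once, and the weights and thresholds may depend on their distribution but not on the outcome of the random choice. For bounded degrees the result is quantitative (Theorem~\ref{quantitative theorem}). A separator that leaves pieces of size $L$ matches all targeted sets much smaller than $n/L$. If no separator of size $\alpha n$ does so and $L$ is large, then for any fixed $\zeta>0$ there are networks in which $n/L^{1-\zeta}$ targeted seeds reach everybody, while a given strategy with $\eps n$ seeds misses $\eps n$ agents in expectation. Here $\eps>0$ does not depend on $n$ or $L$. On a bounded-degree expander, $O(n^{\zeta})$ targeted seeds suffice for this.

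The expectation is correct for random graphs if all edges have the same weight. For every edge probability and every fixed $\eps>0$, seeding each agent with probability $\eps$ reaches, in expectation, all but $o(n)$ of the agents reached by any $o(n)$ targeted seeds (Theorems~\ref{sparse theorem} and~\ref{random theorem}). The thresholds may be chosen by an adversary who sees the graph. Random cubic graphs fall under both results, so on these graphs it is the weights that decide whether blind seeding is possible.

The value of information for seeding has been studied in other settings. Akbarpour, Malladi, and Saberi~\cite{ams18} showed that a few extra random seeds can replace optimal targeting in probabilistic models of simple contagion on random graphs. Jackson and Storms~\cite{js17} showed that in threshold models, seeding based on the network structure can do much better than random seeding. Robust influence maximization~\cite{hk16,cltzz16,clss17} looks for deterministic or randomized seed sets that do well against a family of influence functions. Its algorithms rely on submodularity, which fails for fixed thresholds. Hutchcroft, Rospuskova, and Tamuz~\cite{hrt26} showed that hyperfiniteness governs a different question about social networks, the efficiency of local coordination.

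The combinatorial core of our proof is closest to depth-robust graphs~\cite{egs75} and to the non-hypershallow sequences of Cs\'oka and Grabowski~\cite{cg20}. These are specially constructed acyclic digraphs in which long paths survive the deletion of any small set. We are instead given an arbitrary non-hyperfinite graph. We orient it acyclically at random, so that paths to a very small set of vertices survive the deletion of any small set fixed in advance. The tools are Wilson's algorithm~\cite{w96}, Garsia's proof of the maximal ergodic theorem~\cite{g65}, and a standard estimate for random walks~\cite{gmt06}.

The plan of the article is as follows. Section~\ref{definitions section} gives the definitions and Section~\ref{examples section} two examples. Section~\ref{star section} relates diffusion to paths. Sections~\ref{sufficiency section} and~\ref{necessity section} prove that hyperfiniteness is sufficient and necessary. Section~\ref{equal section} treats equal weights, and Section~\ref{conclusion section} lists open questions.

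\section{Networks and Seeding}\label{definitions section}

Graphs are finite, simple, and undirected. The vertices of a graph $G$ are called agents, their set is $\Ag$, and $n=|\Ag|$. The first two definitions follow~\cite{an16}.

\begin{definition}
A network on $G$ consists of weights $w(a,b)\ge 0$, which are zero unless $a$ and $b$ are adjacent, and thresholds $\theta(b)\ge 0$. We write $\|A\|_b=\sum_{a\in A}w(a,b)$. The network has equal weights if $w(a,b)=1$ for all adjacent $a$ and $b$.
\end{definition}

\begin{definition}
Let $A^0=A$, $A^{i+1}=A^i\cup\{b\;|\;\|A^i\|_b\ge\theta(b)\}$, and $A^*=\bigcup_i A^i$. We write $A\rhd B$ if $B\subseteq A^*$.
\end{definition}

From now on $A$ stands for the targeted seeds and $B$ for the blind ones.

\begin{definition}\label{seedable}
A class of graphs admits blind seeding if for every $\eps>0$ there is $\eta>0$ with the following property. Each graph $G$ in the class has a random set of agents $B$ such that $\E|B|\le\eps n$ and
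$$\E|B^*|\ge(1-\eps)n$$
in every network on $G$ in which $A\rhd\Ag$ for some set $A$ of size at most $\eta n$.
\end{definition}

This requirement is deliberately weak. It concerns only products that can be spread to the whole population from very few seeds.

\begin{definition}
An $(\alpha,L)$-separator of $G$ is a set $S$ of at most $\alpha n$ agents such that every component of $G-S$ has at most $L$ agents. A class of graphs is hyperfinite if for every $\alpha>0$ there is $L$ such that each graph in the class has an $(\alpha,L)$-separator.
\end{definition}

\begin{definition}
A ranking is a linear order $\prec$ on agents. If $u\prec v$, then $u$ is earlier than $v$. A path is descending if each of its steps leads to an earlier agent. A path may consist of a single agent. It avoids $B$ if none of its agents, including the ends, is in $B$.
\end{definition}

\section{Examples}\label{examples section}

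The first example shows that a fixed set of seeds can succeed only by being a separator, even if the weights are known. The thresholds are chosen as in the canonical network of~\cite{an16}.

\begin{proposition}\label{deterministic}
Suppose that $w(a,b)>0$ for all adjacent $a$ and $b$. For every set $B$ there are thresholds such that $B^*=B$ and $\{a\}\rhd C$ for every component $C$ of $G-B$ and every $a\in C$.
\end{proposition}
\begin{proof}
Let $w_0>0$ be a lower bound on the weights of the edges. Put $\theta(b)=0$ for $b\in B$ and $\theta(b)=\|B\|_b+w_0$ for $b\notin B$. Then $B^1=B$, so $B^*=B$. If $a$ is seeded, then all of $B$ adopts in the first step. After that, one adopting neighbour outside $B$ is enough for any agent.
\end{proof}

The second example is the network used in our lower bounds. In this network every agent outside $A$ waits for all of her earlier neighbours.

\begin{definition}\label{ranked network}
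Given a ranking $\prec$ and a set $A$, number the agents $1,\dots,n$ from the earliest to the latest. Network $N(\prec,A)$ has weights $w(i,j)=n^{-\max(i,j)}$ for adjacent $i$ and $j$, and thresholds
$$
\theta(j)=\begin{cases}
\|\{1,\dots,j-1\}\|_j, & \mbox{if } j\notin A,\\
\|\Ag\|_j+1, & \mbox{if } j\in A.
\end{cases}
$$
\end{definition}

\begin{proposition}\label{A wins}
$A\rhd\Ag$ in network $N(\prec,A)$.
\end{proposition}
\begin{proof}
By induction on $j$, the set $A^j$ contains agents $1,\dots,j$.
\end{proof}

\section{Properties of Star Closure}\label{star section}

Call a set $S$ {\em closed} if $\|S\|_b<\theta(b)$ for each $b\notin S$. In the language of~\cite{an16}, the complement of $S$ contains no lighthouse agent.

\begin{lemma}\label{closed}
$A^*$ is the smallest closed set containing $A$.
\end{lemma}
\begin{proof}
Since $\Ag$ is finite, $A^*=A^i=A^{i+1}$ for some $i$. Hence $A^*$ is closed. If $S$ is closed and $A^i\subseteq S$, then $\|A^i\|_b\le\|S\|_b<\theta(b)$ for $b\notin S$. Thus $A^{i+1}\subseteq S$.
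\end{proof}

\begin{definition}
Let $X(\prec,A,B)$ be the set of agents from which a descending path avoiding $B$ leads to $A$.
\end{definition}

\begin{lemma}\label{paths}
In network $N(\prec,A)$, the sets $B^*$ and $X(\prec,A,B)$ are disjoint.
\end{lemma}
\begin{proof}
Write $X=X(\prec,A,B)$. Since $B\subseteq\Ag\setminus X$, by Lemma~\ref{closed} it suffices to show that $\Ag\setminus X$ is closed. Let $j\in X$. If $j\in A$, then no set reaches her threshold. Otherwise $j$ has an earlier neighbour in $X$. This neighbour has influence $n^{-j}$ on $j$, while all later neighbours together have influence at most $(n-1)n^{-j-1}$. Therefore $\|\Ag\setminus X\|_j<\theta(j)$.
\end{proof}

\section{Sufficiency}\label{sufficiency section}

\begin{lemma}\label{sufficiency}
If every component of $G-B$ has at most $L$ agents, then $|A^*\setminus B^*|\le L|A|$ for every network on $G$ and every set $A$.
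\end{lemma}
\begin{proof}
Let $D$ be the union of the components of $G-B$ that meet $A$. An agent $b\notin B^*\cup D$ has no neighbours in $D$, so $\|B^*\cup D\|_b=\|B^*\|_b<\theta(b)$. Thus $B^*\cup D$ is a closed set containing $A$. By Lemma~\ref{closed}, $A^*\setminus B^*\subseteq D$, and $|D|\le L|A|$.
\end{proof}

\section{Necessity}\label{necessity section}

In this section we construct, on a graph without good separators, a random ranking and a very small random set $A$ such that $X(\prec,A,B)$ has linear expected size for each small set $B$. The resulting theorems are stated at the end of the section.

The difficulty is that most agents are far from $A$, and any single long path is likely to meet $B$. An agent therefore needs many descending paths, yet the paths of all agents must converge on $A$. We build the ranking in stages, at geometrically growing scales. Each stage adds gadgets in which many descending paths first merge and then branch out again. The branching gains more than $B$ destroys, and the merging keeps the gadgets sparse enough not to obstruct each other.

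\subsection{Preliminaries}

\begin{definition}
A nonempty graph is an $(\alpha,L)$-expander if every set $S$ of at most $L$ vertices has at least $\alpha|S|$ neighbours outside $S$.
\end{definition}

\begin{lemma}\label{extraction}
A graph with at most $n$ vertices either has an induced $(\alpha,L)$-expander with more than $\alpha n$ vertices, or can be split into components of size at most $L$ by removing at most $2\alpha n$ vertices.
\end{lemma}
\begin{proof}
While the remaining graph has a set $S$ of size at most $L$ with fewer than $\alpha|S|$ outside neighbours, remove these neighbours and set $S$ aside. At most $\alpha n$ vertices are removed. What remains at the end is empty or an $(\alpha,L)$-expander. If it has at most $\alpha n$ vertices, remove it too.
\end{proof}

Until the end of Section~\ref{ranking section}, fix an integer $\Delta\ge2$, a number $\alpha\in(0,1)$, and an $(\alpha,L)$-expander $H$ of maximum degree at most $\Delta$. Let $V$ be its vertex set and $m=|V|$. Note that $m>L$, because $V$ has no outside neighbours. A ball of radius $r$ in $H$ has at most $\Delta^{r+1}$ vertices.

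By a {\em walk} we mean the Markov chain on $V$ that moves to each neighbour with probability $1/(2\Delta)$ and otherwise stays in place. Its matrix $P$ is symmetric and $P(x,x)\ge1/2$. Put
$$\gamma=\frac{\alpha^2}{8\Delta^2},\qquad \varphi(t)=\frac2L+e^{-\gamma t}.$$
The next estimate is standard, see~\cite{gmt06}. We prove it in the form that we need.

\begin{lemma}\label{heat}
If $t$ is even and $j\ge t$, then $P^j(x,y)\le\varphi(t)$ for all $x,y\in V$.
\end{lemma}
\begin{proof}
Let $|f|$ be the Euclidean norm and let
$$\mathcal{E}(f)=\langle f,(I-P)f\rangle=\frac1{2\Delta}\sum_{xy}(f(x)-f(y))^2,$$
where the sum is over edges. Suppose that $g\ge0$ has support of size at most $L$. Expansion of the level sets of $g^2$ and the Cauchy--Schwarz inequality give
$$\alpha|g|^2\le\sum_{xy}|g(x)^2-g(y)^2|\le\sqrt{2\Delta\,\mathcal{E}(g)}\,\sqrt{2\Delta|g|^2}.$$
Hence $\mathcal{E}(g)\ge2\gamma|g|^2$. If $f$ is a probability vector, then this applies to $g=\max(f-1/L,0)$. Also $\mathcal{E}(f)\ge\mathcal{E}(g)$ and $g^2\ge f^2-2f/L$. Since the eigenvalues of $P$ lie in $[0,1]$,
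$$|Pf|^2\le|f|^2-\mathcal{E}(f)\le|f|^2-2\gamma(|f|^2-2/L).$$
By induction, each row of $P^i$ has squared norm at most $2/L+(1-2\gamma)^i$. An entry of $P^t$ is the inner product of two rows of $P^{t/2}$, so it is at most $\varphi(t)$. The entries of $P^j$ are averages of entries of $P^t$.
\end{proof}

Let $\beta\in(0,1)$ be a parameter, to be fixed in Section~\ref{ranking section}. Put $\lambda=e^{-\beta}$ and $\mu=1/(1-\lambda)$. The next lemma says that a small set $B$, however it is placed, stops the walk from most vertices only at a small exponential rate. The proof adapts Garsia's argument~\cite{g65}.

\begin{lemma}\label{weight}
For every $B\subseteq V$ there is a function $h:V\to[0,1]$ that vanishes on $B$, equals $1$ at all but at most $(1+\Delta/\beta)|B|$ vertices, and satisfies
$$\E\big[h(X_j)\,\mathbf{1}\{X_0,\dots,X_j\notin B\}\big]\ge\lambda^jh(z)$$
for every $j\ge0$ and every walk $X_0,X_1,\dots$ started at a vertex $z$.
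\end{lemma}
\begin{proof}
Let $P'$ be the chain on $V\setminus B$ that stays in place whenever the walk would enter $B$. It is symmetric. Let $\partial$ be the set of vertices outside $B$ with a neighbour in $B$, so $|\partial|\le\Delta|B|$. For $x,y\notin B$,
$$P(x,y)\ge e^{-\mathbf{1}_\partial(x)}P'(x,y),$$
because the two matrices differ only when $x=y\in\partial$, and $P(x,x)\ge1/2$.

Define functions on $V\setminus B$ by $g_0=0$ and $g_{i+1}=\max(\mathbf{1}_\partial-\beta+P'g_i,\,0)$. By induction, $g_i\le g_{i+1}$. Summing over the support $S$ of $g_{i+1}$ and using the symmetry of $P'$, we get
$$\sum g_{i+1}\le|\partial|-\beta|S|+\sum g_i.$$
Thus $|S|\le|\partial|/\beta$. The supports increase with $i$, so their union obeys the same bound.

Let $h_i=e^{-g_i}$ outside $B$ and $h_i=0$ on $B$. By Jensen's inequality, for $x\notin B$,
$$Ph_i(x)\ge e^{-\mathbf{1}_\partial(x)-P'g_i(x)}\ge\lambda h_{i+1}(x).$$
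Hence the decreasing limit $h$ of the functions $h_i$ satisfies $Ph\ge\lambda h$. The required inequality follows by induction on $j$.
\end{proof}

We call $h(S)=\sum_{x\in S}h(x)$ the {\em mass} of a set $S$.

Different walks may cross an edge in opposite directions, so they cannot all be made descending. We therefore replace them by the branches of a tree. A {\em trip} is a walk stopped after an independent random number of steps, equal to $j$ with probability $(1-\lambda)\lambda^j$. The expected number of its vertices, counted with repetitions, is $\mu$. Let $\Gamma(x,z)$ be the probability that a trip from $x$ ends at $z$.

We use the following theorem of Wilson~\cite{w96}. Take a finite Markov chain in which a state $x$ is reachable from all states, and a list of all states. Start with the tree $\{x\}$. From each state of the list in turn, run the chain until it hits the current tree, erase the loops, and add the resulting path to the tree. Then the distribution of the final spanning tree does not depend on the list.

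\begin{lemma}\label{trees}
For each $x\in V$ there is a random spanning tree $\tau_x$ of the component of $x$ with the following property. Let $z_1,\dots,z_k$ be drawn from $\Gamma(x,\cdot)$, independently of each other and of $\tau_x$, and let $\pi_i$ be the path in $\tau_x$ from $z_i$ to $x$. Then these objects can be coupled with independent trips $\omega_1,\dots,\omega_k$ from $x$ so that $\omega_i$ ends at $z_i$ and contains all vertices of $\pi_i$ that are not on $\pi_1,\dots,\pi_{i-1}$.
\end{lemma}
\begin{proof}
For $u\ne x$ in the component of $x$, put $Q(u,v)=\lambda\Gamma(x,v)P(v,u)/\Gamma(x,u)$. Splitting off the last step of a trip shows that $\sum_vQ(u,v)=1$. Let $\tau_x$ be the tree produced by Wilson's algorithm for the chain $Q$ and the root $x$.

The probability that a trip from $x$ ends with the vertices $u_j,\dots,u_1,u_0$ is $\Gamma(x,u_j)\lambda^j\prod_{i<j}P(u_{i+1},u_i)$. If $u_0,\dots,u_{j-1}\neq x$, then this equals $\Gamma(x,u_0)\prod_{i<j}Q(u_i,u_{i+1})$. Thus, given its endpoint, a trip read backwards until it first meets $x$ is a run of $Q$.

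Now sample the trips first and let $z_1,\dots,z_k$ be their endpoints. Run the algorithm with a list that begins with $z_1,\dots,z_k$, using the reversed trips as the first $k$ runs. By Wilson's theorem, the tree has the distribution of $\tau_x$ whatever the endpoints are, so it is independent of them. The vertices added by the $i$-th run lie on $\omega_i$.
\end{proof}

\subsection{Relays}

Fix a set $B\subseteq V$ and the function $h$ from Lemma~\ref{weight}. They are used only in the analysis. None of the constructions below depends on them.

The {\em receiver} of depth $s$ at a vertex $y$ is the set of vertices at distance at most $s$ from $y$ in the tree $\tau_y$. A vertex of the receiver is {\em clear} if its tree path to $y$ avoids $B$. We consider only even depths $s$ with $e^{\gamma s}\le L$, and we put
$$a_0=b_0=1/L,\qquad a_s=e^{\gamma s/3},\quad b_s=4e^{-\gamma s/3}\quad\mbox{for } s>0.$$

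\begin{lemma}\label{receiver}
With probability at least $(1-\lambda)\lambda^{2s}h(y)-b_s$, the clear vertices of the receiver have mass at least $a_s$.
\end{lemma}
\begin{proof}
If $s=0$, then the mass is $h(y)$ and the claim is immediate. Let $s>0$. Call $u$ light if $\Gamma(y,u)\le e^{-2\gamma s/3}$. At most $e^{2\gamma s/3}$ vertices are not light. Let $Y$ be the sum of $\Gamma(y,u)h(u)$ over the light clear vertices $u$.

Apply Lemma~\ref{trees} with $k=1$. If the trip has $s$ steps and avoids $B$, then its endpoint is a clear vertex of the receiver. Since $\varphi(s)\le3e^{-\gamma s}$, Lemmas~\ref{heat} and~\ref{weight} give
$$\E Y\ge(1-\lambda)\lambda^s\big(\lambda^sh(y)-e^{2\gamma s/3}\varphi(s)\big)\ge(1-\lambda)\lambda^{2s}h(y)-3e^{-\gamma s/3}.$$
As $Y\le1$, the event $Y\ge e^{-\gamma s/3}$ has probability at least $\E Y-e^{-\gamma s/3}$. On this event the clear vertices have mass at least $e^{2\gamma s/3}Y\ge a_s$.
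\end{proof}

\begin{definition}\label{relay}
Let $t\ge s$ be even and let $k\ge\Delta^s$. A relay with parameters $(k,s,t)$ is the union of the following three random sets, where all choices use independent randomness.
\begin{enumerate}
\item Choose $x\in V$ uniformly, a tree $\tau_x$, and outlets $z_1,\dots,z_k$ from $\Gamma(x,\cdot)$. The transmitter $T$ is the union of the tree paths $\pi_1,\dots,\pi_k$ from the outlets to $x$.
\item Run a walk of $2t$ steps from $x$, and let $y$ be its endpoint. The cable $C$ is the path from $x$ to $y$ obtained by erasing the loops of this walk.
\item The set $R$ is a receiver of depth $s$ at $y$.
\end{enumerate}
The vertices of the relay are ranked as follows. First comes $R\setminus C$, by decreasing tree distance from $y$. Next comes $C$, from $y$ to $x$. Last comes $T\setminus(R\cup C)$, by increasing tree distance from $x$. Ties are broken by a fixed rule.
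\end{definition}

\begin{lemma}\label{coverage}
A given vertex belongs to the relay with probability at most $k\sigma/m$, where $\sigma=\mu+2t+1+\Delta$.
\end{lemma}
\begin{proof}
By Lemma~\ref{trees}, the transmitter is covered by $k$ trips from $x$. A walk started at a uniform vertex is uniform at every step. The receiver lies in the ball of radius $s$ around the uniform vertex $y$. Hence the probability is at most $(k\mu+2t+1+\Delta^{s+1})/m\le k\sigma/m$.
\end{proof}

For a ranking $\prec$ of $V$, let $Z_r(\prec,v)$ be the set of the ends of the descending paths that start at $v$, have at most $r$ edges, and avoid $B$. For the rest of this subsection fix $\prec$, $v$, and $r$. Write $Z=Z_r(\prec,v)$ and let $D\supseteq Z$ be the ball of radius $r$ around $v$.

\begin{definition}\label{useful}
A relay is useful if, for some index $j$,
\begin{enumerate}
\item $z_j\in Z$, the path $\pi_j$ has at most $t$ edges, and both $\pi_j$ and $C$ avoid $B$;
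\item all vertices of the relay in $D$ lie on $\pi_j$, and $z_i\notin D$ for $i\neq j$;
\item $T\cap R=\varnothing$, and the cable, followed from $x$ to $y$, passes all vertices of $C\cap T$ before any vertex of $C\cap R$;
\item the clear vertices of $R$ have mass at least $a_s$.
\end{enumerate}
\end{definition}

Let $q$ be the probability that a relay is useful, and put
$$\Lambda=\Delta^{r+s+2}(t+1)^2k\mu\,\varphi(t),\qquad \xi=\Delta^{r+1}(b_s+9\Lambda).$$

\begin{lemma}\label{useful bound}
$\displaystyle \frac km(1-\lambda)\lambda^t\Big((1-\lambda)\lambda^{5t}h(Z)-\xi\Big)\le q\le\xi.$
\end{lemma}
\begin{proof}
Each outlet is uniform and $\varphi(t)>1/m$. Thus $q\le k|Z|/m\le\xi$.

By item 2 of Definition~\ref{useful}, the events for different indices $j$ are disjoint. By symmetry they have the same probability, so it suffices to consider $j=1$. Couple the transmitter with trips $\omega_1,\dots,\omega_k$ by Lemma~\ref{trees}. Condition on $\omega_1$ having exactly $t$ steps, which has probability $(1-\lambda)\lambda^t$. Since $P$ is symmetric, the reversal of $\omega_1$ followed by the walk that defines the cable is a walk
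$$X_0=z_1,\ \dots,\ X_t=x,\ \dots,\ X_{3t}=y$$
with uniform $X_0$. Condition also on $X_0=z$ for some $z\in Z$.

By Lemmas~\ref{weight} and~\ref{receiver}, the probability that this walk avoids $B$ and item 4 holds is at least
\begin{equation}\label{good}
(1-\lambda)\lambda^{2s}\lambda^{3t}h(z)-b_s\ge(1-\lambda)\lambda^{5t}h(z)-b_s.
\end{equation}
Let $D'$ be the ball of radius $s$ around $y$. Lemma~\ref{heat} bounds the probabilities of four bad events.
\begin{enumerate}
\item[(a)] One of $X_t,\dots,X_{3t}$, or a vertex of $\omega_2,\dots,\omega_k$, lies in $D$. Each of these vertices is reached by a walk of at least $t$ steps from $z$. The probability is at most $(2t+1+k\mu)|D|\varphi(t)\le3\Lambda$.
\item[(b)] $D'$ meets $D$. The probability is at most $\Delta^{s+1}|D|\varphi(t)\le\Lambda$.
\item[(c)] One of $X_{2t},\dots,X_{3t}$ lies on one of the trips. Conditioning on $x$ and the trips gives the bound $(t+1)(t+1+k\mu)\varphi(t)\le2\Lambda$.
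\item[(d)] $D'$ meets one of the trips or contains one of $X_t,\dots,X_{2t}$. Conditioning on the trips and on $X_t,\dots,X_{2t}$ gives the bound $\Delta^{s+1}(2t+2+k\mu)\varphi(t)\le3\Lambda$.
\end{enumerate}

Suppose that the event in (\ref{good}) occurs and no bad event does. Item 1 holds because $\pi_1$ lies on $\omega_1$. Item 2 holds because $T\setminus\pi_1$ and the other outlets lie on $\omega_2,\dots,\omega_k$, $R\subseteq D'$, and (a) and (b) fail. Since (d) fails, $T\cap R=\varnothing$. Since (c) and (d) fail, the walk $X_t,\dots,X_{3t}$ visits $T$ only before time $2t$ and visits $R$ only after time $2t$. The cable is a subsequence of this walk, so item 3 holds.

It remains to sum over $z\in Z$, using that each value of $X_0$ has probability $1/m$ and that $|Z|\le\Delta^{r+1}$.
\end{proof}

\begin{definition}
To insert $J$ relays into a ranking $\prec$, sample them independently and form a new ranking $\prec'$. It lists the vertices of the first relay, then the remaining vertices of the second relay, and so on, each time in the order of Definition~\ref{relay}. All other vertices follow in the order $\prec$.
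\end{definition}

\begin{lemma}\label{insertion}
Suppose that $q\le1/2$, and let $r'=r+3t+s$. With probability at least
$$\big(1-e^{-Jq}\big)\big(1-4(r'+1)Jk\sigma/m\big),$$
the set $Z_{r'}(\prec',v)$ contains a subset of one of the inserted receivers of mass at least $a_s/2$.
\end{lemma}
\begin{proof}
With probability at least $1-e^{-Jq}$ some relay is useful. Condition on the number of the first useful relay and on all of its random choices. Let $j$ be the index from Definition~\ref{useful}.

For each clear vertex $u$ of its receiver, define a route from $v$ to $u$. Follow a $\prec$-descending path that witnesses $z_j\in Z$ until it first meets the relay. This path stays in $D$, so the meeting point lies on $\pi_j$. Follow $\pi_j$ towards $x$ until it first meets $C$, at a vertex $u_1$. Let $u_2$ be the last vertex of $C$ on the tree path from $y$ to $u$. By item 3, we can follow $C$ from $u_1$ to $u_2$ in the direction of $y$. Finally, follow the tree path from $u_2$ to $u$.

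The route has at most $r'$ edges and avoids $B$. Its part inside the relay is descending in the order of Definition~\ref{relay}. Hence, if the route meets no other relay, then it is $\prec'$-descending and $u\in Z_{r'}(\prec',v)$.

Under our conditioning, each of the other relays either has its original distribution or is conditioned on not being useful, an event of probability at least $1/2$. By Lemma~\ref{coverage}, a given route meets another relay with probability at most $2(r'+1)Jk\sigma/m$. By Markov's inequality, the probability that the ends of such routes carry more than half of the mass of the clear vertices is at most twice this number.
\end{proof}

\subsection{Random Ranking}\label{ranking section}

Fix $\zeta\in(0,1)$. Choose an even integer $M$ with $\gamma M\ge6\ln\Delta+6$, and put
$$K=1+M+3M^2,\qquad \kappa=\frac{\gamma M}{4K},\qquad \zeta'=\frac{\zeta}{2\ln\Delta+2},$$
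$$M'=\frac{2K}{\gamma\zeta'},\qquad \beta=\frac{\kappa}{48M'}.$$
Note that $\kappa<1$ and $M'\ge M^2$. Let $r_0$ be an integer that is sufficiently large in terms of $\Delta$, $\alpha$, and $\zeta$, and let $r_i=K^ir_0$. Assume that $L\ge L_0=e^{r_1/\zeta'}$, and let $f\ge1$ be the largest index with $r_f\le\zeta'\ln L$.

\begin{definition}\label{construction}
Start with any ranking $\prec_0$ of $V$. At stage $i=0,\dots,f$, write $r=r_i$ and obtain $\prec_{i+1}$ from $\prec_i$ by inserting $J=\lceil e^{-\kappa r/2}m/k\rceil$ relays with the following parameters.
\begin{enumerate}
\item If $i<f$, then $s=Mr$, $t=M^2r$, and $k=\Delta^s$.
\item If $i=f$, then $s=0$, $t$ is the least even integer not below $(\ln L)/\gamma$, and $k=\lceil L^{1-\zeta}\rceil$.
\end{enumerate}
Let $\prec$ be the ranking $\prec_{f+1}$, and let $A$ be the union of the one-vertex receivers of stage $f$.
\end{definition}

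\begin{lemma}\label{parameters}
At every stage, $e^{\gamma s}\le L$, $t\le M'r$, $ke^r\le L$, and $\xi\le e^{-r}$.
\end{lemma}
\begin{proof}
{\em Case I:} $i<f$. Here $t\le M'r$ and $s\le t\le r_{i+1}\le\ln L$. Hence $e^{\gamma s}\le e^{\gamma t}\le L$ and $\varphi(t)\le3e^{-\gamma t}$. By the choice of $M$,
$$e^{\gamma s/3}\ge\Delta^{2r}e^{2r},\qquad e^{\gamma t}\ge\Delta^{6s}e^{6s}.$$
Since $r\le s$, it follows that $ke^r\le L$ and $\xi\le(4\Delta+27\Delta^3(t+1)^2\mu)e^{-2r}$.

{\em Case II:} $i=f$. By the choice of $f$, we have $\ln L<Kr/\zeta'$ and $L^\zeta\ge\Delta^{2r}e^{2r}$. Hence $t\le2(\ln L)/\gamma\le M'r$. Also $k\le2L^{1-\zeta}$ and $\varphi(t)\le3/L$. It follows that $ke^r\le L$ and $\xi\le(\Delta+54\Delta^3(t+1)^2\mu)e^{-2r}$.

In both cases $\xi\le e^{-r}$, because $t\le M'r$ and $r\ge r_0$ is large.
\end{proof}

Since $m>L\ge ke^r$, at every stage
\begin{equation}\label{density}
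e^{-\kappa r/2}\le Jk/m\le2e^{-\kappa r/2}\le 1.
\end{equation}
In particular, $|A|\le m/L^{1-\zeta}$.

\begin{lemma}\label{survival}
There is $c_0>0$, depending only on $\Delta$, $\alpha$, and $\zeta$, such that each vertex $v$ with $h(v)=1$ belongs to $X(\prec,A,B)$ with probability at least $c_0$.
\end{lemma}
\begin{proof}
Say that stage $i$ succeeds if the conclusion of Lemma~\ref{insertion} holds for it. Condition on the earlier stages, let $r=r_i$ and $Z=Z_r(\prec_i,v)$, and suppose that $h(Z)\ge1$. By Lemma~\ref{parameters} and the choice of $\beta$, we have $\lambda^{6t}\ge e^{-\kappa r/8}$ and $\xi\le e^{-r}$. As $r$ is large, Lemma~\ref{useful bound} gives
$$\frac km\,e^{-\kappa r/4}h(Z)\le q\le\frac12.$$
The numbers $r'$ and $\sigma$ are at most linear in $r$. Thus, by (\ref{density}) and Lemma~\ref{insertion}, the stage succeeds with probability at least
\begin{equation}\label{stage}
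\Big(1-\exp\big(-e^{-3\kappa r/4}h(Z)\big)\Big)\big(1-e^{-\kappa r/4}\big).
\end{equation}

If $i<f$, then $r'=r_{i+1}$ and $a_s/2\ge e^{\gamma Mr/4}=e^{\kappa r_{i+1}}$. So after a success, the next stage starts with a set $Z$ of mass at least $e^{\kappa r_{i+1}}$. By (\ref{stage}), that stage fails with probability at most $2e^{-\kappa r_{i+1}/4}$. For large $r_0$, these bounds sum to at most $1/2$.

At stage $0$ we have $v\in Z$, so $h(Z)\ge1$. By (\ref{stage}), this stage succeeds with probability at least a positive constant $2c_0$. Hence all stages succeed with probability at least $c_0$. The success of stage $f$ gives a descending path from $v$ to $A$ that avoids $B$.
\end{proof}

\subsection{Main Result}

\begin{lemma}\label{key}
For all $\Delta\ge2$ and $\alpha,\zeta\in(0,1)$ there are $\eps>0$ and $L_0$ with the following property. Let $L\ge L_0$, and let $G$ have an induced $(\alpha,L)$-expander of maximum degree at most $\Delta$ with more than $\alpha n$ vertices. Then for every random set $B$ with $\E|B|\le\eps n$ there are a ranking $\prec$ and a set $A$ such that
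$$|A|\le n/L^{1-\zeta}\qquad\mbox{and}\qquad \E|X(\prec,A,B)|>\eps n.$$
\end{lemma}
\begin{proof}
Let $V$ be the vertex set of the expander and $m=|V|$. Choose $\prec$ and $A$ by Definition~\ref{construction}, independently of $B$, and extend $\prec$ to all agents. Let $c$ be the smaller of $c_0/2$ and $1/(2+2\Delta/\beta)$, and let $\eps=c\alpha/2$.

By Markov's inequality, $|B|\le cm$ with probability at least $1/2$. For each such value of $B$, the function $h$ given by Lemma~\ref{weight} for $B\cap V$ equals $1$ on at least $m/2$ vertices. By Lemma~\ref{survival}, the expected size of $X(\prec,A,B)$ for this value is at least $cm$. So the expectation over all random choices is at least $cm/2>\eps n$. Some fixed pair $(\prec,A)$ attains this bound.
\end{proof}

\begin{theorem}\label{quantitative theorem}
For all $\Delta\ge2$ and $\alpha,\zeta\in(0,1)$ there are $\eps>0$ and $L_0$ with the following property. Let $G$ have maximum degree at most $\Delta$ and no $(\alpha,L)$-separator, where $L\ge L_0$. Then for every random set $B$ with $\E|B|\le\eps n$ there are a network on $G$, with symmetric weights that are positive on all edges, and a set $A$ such that
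$$|A|\le n/L^{1-\zeta},\qquad A\rhd\Ag,\qquad \E|B^*|<(1-\eps)n.$$
\end{theorem}
\begin{proof}
Apply Lemmas~\ref{extraction} and~\ref{key} with $\alpha/2$ in place of $\alpha$. By Proposition~\ref{A wins} and Lemma~\ref{paths}, the network $N(\prec,A)$ is as required.
\end{proof}

The last lemma removes the bound on the degrees.

\begin{lemma}\label{degrees}
If a class admits blind seeding, then for every $\alpha>0$ there is $\Delta\ge2$ such that each graph $G$ in the class has a set $S$ of at most $\alpha n$ agents for which $G-S$ has maximum degree at most $\Delta$.
\end{lemma}
\begin{proof}
Take $\eta\le1$ and $B$ from Definition~\ref{seedable} for $\eps=\alpha/3$, and let $\Delta=\lceil2/\eta\rceil$. We may assume that $n>\Delta$. Let $A$ be a uniformly random set of $\lfloor\eta n\rfloor\ge\eta n/2$ agents, independent of $B$, and let $\prec$ list $A$ first. By Proposition~\ref{A wins}, Lemma~\ref{paths}, and Definition~\ref{seedable}, $\E|X(\prec,A,B)|\le\eps n$.

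Let $W$ be the set of agents of degree more than $\Delta$ in $G-B$. Given $B$, an agent of $W$ has no neighbour in $A\setminus B$ with probability at most $(1-\Delta/n)^{\eta n/2}<1/2$. If she has such a neighbour, then she belongs to $X(\prec,A,B)$. Hence $\E|W|\le2\eps n$, and some value of $B\cup W$ can serve as $S$.
\end{proof}

\begin{theorem}\label{main theorem}
For any class of finite undirected graphs, the following are equivalent.
\begin{enumerate}
\item The class admits blind seeding.
\item The class is hyperfinite.
\item For every $\eps>0$ there is $L$ such that each graph $G$ in the class has a fixed set $B$ of at most $\eps n$ agents with $|A^*\setminus B^*|\le L|A|$ for every network on $G$ and every set $A$.
\end{enumerate}
\end{theorem}
\begin{proof}
Statement 2 implies statement 3 by Lemma~\ref{sufficiency}. Statement 3 implies statement 1 with $\eta=\eps/L$.

Assume statement 1 and fix $\alpha\in(0,1)$. Take $\Delta$ from Lemma~\ref{degrees}. Next take $\eps$ and $L_0$ from Lemma~\ref{key} with $\zeta=1/2$, and take $\eta$ from Definition~\ref{seedable} for this $\eps$. Let $L=\max(L_0,\eta^{-2})$.

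Consider a graph $G$ in the class and its set $S$ from Lemma~\ref{degrees}. Suppose that $G-S$ has an induced $(\alpha,L)$-expander with more than $\alpha n$ vertices. By Lemma~\ref{key}, Proposition~\ref{A wins}, and Lemma~\ref{paths}, for every random $B$ with $\E|B|\le\eps n$ there is then a network with $A\rhd\Ag$, $|A|\le\eta n$, and $\E|B^*|<(1-\eps)n$. This contradicts the choice of $\eta$. By Lemma~\ref{extraction} applied to $G-S$, the graph $G$ therefore has a $(3\alpha,L)$-separator.
\end{proof}

\section{Equal Weights}\label{equal section}

In this section the weights are known and equal, and only the thresholds are unknown. A set $B$ is {\em $\eps$-random} if it contains each agent independently with probability $\eps$. By Proposition~\ref{deterministic}, some randomness is needed to go beyond hyperfinite classes.

Given the thresholds and a set $A$, rank the agents by adoption time: first $A$, then $A^1\setminus A$, and so on, with the agents outside $A^*$ last. This ranking does not depend on $B$. With equal weights, a later neighbour can stand in for an earlier one.

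\begin{lemma}\label{balance}
Let $X=A^*\setminus B^*$. In a network with equal weights, each $v\in X\setminus A$ has more earlier neighbours in $X$ than later neighbours in $B^*$.
\end{lemma}
\begin{proof}
Since $v\in A^*\setminus A$, she has at least $\theta(v)$ earlier neighbours, each of them in $X$ or in $B^*$. Since $v\notin B^*$, she has fewer than $\theta(v)$ neighbours in $B^*$. Subtract the number of her earlier neighbours in $B^*$ from both counts.
\end{proof}

\begin{theorem}\label{sparse theorem}
Let $\eps,\delta\in(0,1)$, $\nu=\eps/(4\ln(2/\eps))$, and $n\ge1/\delta$. Suppose that every set $U$ of at most $\delta n$ agents spans at most $(1+\nu)|U|$ edges of $G$, and that each agent has at most $\Delta$ neighbours outside $A$. If $B$ is $\eps$-random, then in every network on $G$ with equal weights,
$$\E|A^*\setminus B^*|\le(1+\Delta/\nu)^{\lceil2/\delta\rceil}\,|A|.$$
\end{theorem}
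\begin{proof}
Cut $A^*\setminus A$ into at most $\lceil2/\delta\rceil$ consecutive blocks $U_1,U_2,\dots$ of size at most $\delta n$. We define sets $W_0\subseteq W_1\subseteq\dots$, starting with $W_0=A$. Call $Y\subseteq U_j$ {\em stuck} if each $v\in Y$ has more earlier neighbours in $Y\cup W_{j-1}$ than later neighbours in $U_j\setminus Y$. A union of stuck sets is stuck. Let $Y_j$ be the largest stuck subset of $U_j\setminus B$, and let $W_j=W_{j-1}\cup Y_j$.

By Lemma~\ref{balance} and induction on $j$, the set $U_j\setminus B^*$ is stuck, and hence is contained in $Y_j$. So the last of the sets $W_j$ contains $A^*\setminus B^*$. Also, $W_{j-1}$ is independent of $B\cap U_j$. Condition on $W_{j-1}$, and let $\ell\le\Delta|W_{j-1}|$ be the number of edges between $W_{j-1}$ and $U_j$. It suffices to show that $\E|Y_j|\le\ell/\nu$.

Consider an auxiliary random process that scans $U_j$ from the earliest agent to the latest. An agent is a candidate if she has an earlier neighbour who is in $W_{j-1}$ or has been accepted. Each candidate is accepted with probability $1-\eps/2$ and is rejected otherwise.

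Let $Y$ be a stuck set, and let $\ell'$ be the number of edges between $W_{j-1}$ and $Y$. Summing the defining inequality over $Y$ and using the bound on the edges inside $Y$, we see that at most $\nu|Y|+\ell'$ edges lead from an agent of $Y$ to a later agent of $U_j\setminus Y$. Every member of $Y$ has an earlier neighbour in $Y\cup W_{j-1}$, so the process can accept exactly $Y$. In doing so it rejects at most $(\nu|Y|+\ell')+(\ell-\ell')$ candidates. Since $(\eps/2)^\nu=e^{-\eps/4}$ and $1-\eps\le(1-\eps/2)e^{-\eps/2}$, this outcome has probability at least
$$(1-\eps/2)^{|Y|}(\eps/2)^{\nu|Y|+\ell}\ge(1-\eps)^{|Y|}e^{\eps|Y|/4}(\eps/2)^\ell.$$
These probabilities sum to at most $1$. Also, $Y_j=Y$ requires that $Y$ avoid $B$. Therefore
$$\E\,e^{\eps|Y_j|/4}\le\sum_{Y\mbox{\scriptsize\ stuck}}(1-\eps)^{|Y|}e^{\eps|Y|/4}\le(2/\eps)^\ell.$$
By Jensen's inequality, $\E|Y_j|\le\ell/\nu$.
\end{proof}

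For every $d\ge3$ and $\nu>0$ there is $\delta>0$ such that a random $d$-regular graph satisfies the sparsity assumption of Theorem~\ref{sparse theorem} with probability tending to $1$. With probability tending to $1$ it is also an $(\alpha,n/2)$-expander, for some constant $\alpha>0$. See~\cite{hlw06} for both facts. On such graphs, then, the expected loss of $\eps$-random seeding is $O(|A|)$ if the weights are equal. If the weights are arbitrary and $\eps$ is small, then by Lemma~\ref{key} the loss can be linear in $n$ already for $|A|=O(n^\zeta)$.

Next we consider the Erd\H{o}s--R\'enyi graph $G(n,p)$, in which each edge is present independently with probability $p$.

\begin{theorem}\label{random theorem}
Fix $\eps\in(0,1)$, any sequence $p=p(n)$, and any sequence $s=o(n)$. Let $\mathrm{loss}(G)$ be the maximum of $\E|A^*\setminus B^*|$ over all networks on $G$ with equal weights and all sets $A$ of size at most $s$, where $B$ is $\eps$-random. Then the expectation of $\mathrm{loss}(G(n,p))$ is $o(n)$.
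\end{theorem}
\begin{proof}
By passing to subsequences, it suffices to treat two cases.

{\em Case I:} $np\le d$ for a constant $d$. Take $\nu$ from Theorem~\ref{sparse theorem}. For a sufficiently small constant $\delta>0$, the union bound shows that the sparsity assumption fails with probability at most
$$\sum_{1\le u\le\delta n}\left[\frac{en}{u}\Big(\frac{eud}{2n}\Big)^{1+\nu}\right]^u=o(1).$$
Fix $\Delta$ and add to $A$ all neighbours of the agents of degree more than $\Delta$. This can only enlarge $A^*$, and now each agent has at most $\Delta$ neighbours outside $A$. If $D$ is the degree of a fixed agent, then the expected number of added agents is at most
$$n\,\E[D\,\mathbf{1}\{D>\Delta\}]\le ne^{-\Delta}\,\E\,e^{2D}\le ne^{7d-\Delta}.$$
By Theorem~\ref{sparse theorem}, the expected loss is at most $(1+\Delta/\nu)^{\lceil2/\delta\rceil}e^{7d-\Delta}n+o(n)$. The coefficient of $n$ tends to zero as $\Delta$ grows.

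{\em Case II:} $np\to\infty$. Fix $\alpha\in(0,1)$ and let $\chi=(\eps\alpha)^2/100$. Let $e(S,S')$ be the number of adjacent pairs in $S\times S'$. By the Chernoff bound and a union bound over $4^n$ pairs of sets, with probability $1-o(1)$,
$$\big|\,e(S,S')-p|S||S'|\,\big|\le\chi pn^2\qquad\mbox{for all } S,S'\subseteq\Ag.$$
Fix such a graph, the thresholds, and $A$. Let $F$ consist of the last $\lceil\alpha n\rceil$ agents of the ranking. With probability $1-o(1)$, uniformly in $F$, we have $|B\cap F|\ge\eps\alpha n/2$. Assume this, and let $u=\lceil\eps\alpha n/8\rceil$, so that $|A|\le u$ for large $n$.

Suppose that $A^*\setminus B^*$ has at least $u$ agents outside $A\cup F$, and let $U$ consist of the earliest $u$ of them. Summing Lemma~\ref{balance} over $U$ gives $e(U,B\cap F)\le e(U,U\cup A)$. Hence
$$u(\eps\alpha n/2-2u)\le2\chi n^2.$$
The left side is $(1/32+o(1))(\eps\alpha n)^2$ and the right side is $(\eps\alpha n)^2/50$, a contradiction for large $n$. Therefore $|A^*\setminus B^*|\le|A|+|F|+u\le2\alpha n$ for large $n$. Since $\alpha$ is arbitrary, the expected loss is $o(n)$.
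\end{proof}

Equal weights alone are not enough, because short cycles can imitate one-way influence.

\begin{proposition}\label{known weights}
For every $\zeta\in(0,1)$ there are $\eps>0$ and arbitrarily large graphs of maximum degree $9$ with the following property. For every random set $B$ with $\E|B|\le\eps n$ there are a network with equal weights and a set $A$ such that $|A|\le2n^\zeta$, $A\rhd\Ag$, and $\E|B^*|<(1-\eps)n$.
\end{proposition}
\begin{proof}
Take a cubic $(\alpha,m/2)$-expander $H$ with $m$ vertices, where $\alpha$ is a constant. Delete its edges. For each ordered pair $(u,v)$ of vertices adjacent in $H$, add a gadget of three new agents: two agents adjacent to $u$, and an agent $g_{uv}$ adjacent to these two and to $v$. The new graph has $n=10m$ agents. Let $B'$ be the set of vertices $v$ of $H$ such that $B$ contains $v$ or meets a gadget attached to $v$. Then $|B'|\le2|B|$. If $\eps$ is small enough and $m$ is large, then Lemma~\ref{key} gives $\prec$ and $A$ on $H$ such that $|A|\le2m^\zeta$ and the set $X=X(\prec,A,B')$ has expected size more than $\eps n$.

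Give $g_{uv}$ threshold $2$ if $u\prec v$ and threshold $3$ otherwise. Give the other new agents threshold $1$. A vertex of $H$ gets threshold $10$ if it is in $A$, and otherwise the number of its earlier neighbours in $H$. By induction along $\prec$, all vertices of $H$ are in $A^*$, and then so are all new agents.

Let $X'$ contain, for each $v\in X$, the vertex $v$, the gadgets of all pairs $(v,u)$, and the agents $g_{uv}$ with $v\prec u$. This set avoids $B$. In the gadget of such a pair $(v,u)$, the agent $g_{vu}$ has at most one neighbour outside $X'$ and the other two agents have none. Each of the listed agents $g_{uv}$ has at most two. The only neighbours of $v\in X$ outside $X'$ are agents $g_{uv}$ with $u\prec v$ and $u\notin X$, and there are fewer than $\theta(v)$ of them. So the complement of $X'$ is closed, and $B^*$ misses $X$ by Lemma~\ref{closed}.
\end{proof}

\section{Conclusion}\label{conclusion section}

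We have shown that the graph of an undirected threshold network is enough for blind seeding exactly on hyperfinite classes, and that on these classes a fixed separator does the job. Once the weights are known to be equal, random seeding also succeeds on random graphs.

Three questions remain open. The first is to characterize the {\em weighted} sociograms that admit blind seeding when only the thresholds are unknown. By Section~\ref{equal section}, even for equal weights and bounded degrees, these include some non-hyperfinite classes and exclude others. The second is whether randomization helps on {\em directed} sociograms with unknown weights, where our argument does not apply because it reverses walks. The third is whether the factor $L^\zeta$ can be removed from Theorem~\ref{quantitative theorem}. If so, a bounded number of targeted seeds could defeat any sufficiently small linear number of blind ones on a bounded-degree expander.

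\begin{thebibliography}{99}

\bibitem{ams18} M.~Akbarpour, S.~Malladi, and A.~Saberi. Diffusion, seeding, and the value of network information. In {\em ACM Conference on Economics and Computation}, 2018.

\bibitem{an16} S.~Azimipour and P.~Naumov. Lighthouse principle for diffusion in social networks. arXiv:1601.04098, 2016.

\bibitem{clss17} R.~Chen, B.~Lucier, Y.~Singer, and V.~Syrgkanis. Robust optimization for non-convex objectives. arXiv:1707.01047, 2017.

\bibitem{cltzz16} W.~Chen, T.~Lin, Z.~Tan, M.~Zhao, and X.~Zhou. Robust influence maximization. arXiv:1601.06551, 2016.

\bibitem{cg20} E.~Cs\'oka and {\L}.~Grabowski. On directed analogues of expander and hyperfinite graph sequences. arXiv:2008.08680, 2020.

\bibitem{e07} G.~Elek. The combinatorial cost. {\em L'Enseignement Math\'ematique}, 53:225--235, 2007.

\bibitem{egs75} P.~Erd\H{o}s, R.~L. Graham, and E.~Szemer\'edi. On sparse graphs with dense long paths. {\em Computers and Mathematics with Applications}, 1:365--369, 1975.

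\bibitem{g65} A.~M. Garsia. A simple proof of E.~Hopf's maximal ergodic theorem. {\em Journal of Mathematics and Mechanics}, 14:381--382, 1965.

\bibitem{gmt06} S.~Goel, R.~Montenegro, and P.~Tetali. Mixing time bounds via the spectral profile. {\em Electronic Journal of Probability}, 11:1--26, 2006.

\bibitem{g78} M.~Granovetter. Threshold models of collective behavior. {\em American Journal of Sociology}, 83:1420--1443, 1978.

\bibitem{hk16} X.~He and D.~Kempe. Robust influence maximization. arXiv:1602.05240, 2016.

\bibitem{hlw06} S.~Hoory, N.~Linial, and A.~Wigderson. Expander graphs and their applications. {\em Bulletin of the American Mathematical Society}, 43:439--561, 2006.

\bibitem{hrt26} T.~Hutchcroft, O.~Rospuskova, and O.~Tamuz. Local coordination and the geometry of social networks. arXiv:2602.12571, 2026.

\bibitem{js17} M.~O. Jackson and E.~C. Storms. Behavioral communities and the atomic structure of networks. arXiv:1710.04656, 2017.

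\bibitem{kkt03} D.~Kempe, J.~Kleinberg, and \'E.~Tardos. Maximizing the spread of influence through a social network. In {\em ACM SIGKDD Conference on Knowledge Discovery and Data Mining}, pages 137--146, 2003.

\bibitem{lt80} R.~J. Lipton and R.~E. Tarjan. Applications of a planar separator theorem. {\em SIAM Journal on Computing}, 9:615--627, 1980.

\bibitem{w96} D.~B. Wilson. Generating random spanning trees more quickly than the cover time. In {\em ACM Symposium on Theory of Computing}, pages 296--303, 1996.

\end{thebibliography}

\end{document}
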